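\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}\newcommand{\s}{\mathbf{s}}\newcommand{\n}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}\newcommand{\G}{\mathbf{G}}\newcommand{\F}{\mathbf{F}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bga}{\boldsymbol{\gamma}}\newcommand{\bSi}{\boldsymbol{\Sigma}}
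\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}\newcommand{\sep}{\mathrm{sep}}\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{\bf The Price of a Joint Generator:\\ A Sharp Lipschitz Law for Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generative model uses one map of the noise and the condition to serve all conditions. We determine how regular this map can be. For conditional densities proportional to $e^{-\beta V(\x,\y)}$, where $V$ is an arbitrary Lipschitz potential on a cube, the least Lipschitz constant of an exact generator with Gaussian noise of any dimension is $\exp[\beta\{\max(H,\Lambda)+o(1)\}]$ as $\beta\to\infty$. Here $H$ is the classical barrier height, and it is the exact exponent when every condition has its own generator. The exponent $\Lambda$ is topological and has no unconditional counterpart. We also find the exact exponent of the best Wasserstein-2 error under a smaller Lipschitz budget. In a phase retrieval problem with noise level $\sigma$, separate generators need a Lipschitz constant $\exp\{o(\sigma^{-2})\}$, whereas a joint generator needs $\exp[\{1/4+o(1)\}\sigma^{-2}]$. A categorical latent variable with $d_y+1$ values, where $d_y$ is the dimension of the condition, always closes the gap. Finally, we bound the Lipschitz constant of the conditional F\"ollmer flow map uniformly in the stopping time, with an exponent that no generator can improve in the worst case.
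\end{abstract}

\noindent{\it Keywords:} conditional F\"ollmer flow, conditional sampling, Lipschitz transport, one-step generation, topological obstruction.

\section{Introduction}

Most generative models in use today are conditional. They receive a prompt, a label or a partial observation $\y$, and return a draw from a distribution that depends on it. Whether the model is an adversarial network, a flow or a diffusion, the trained sampler is a single map $\G(\z,\y)$ of the noise and the condition. A measurable map with the required distributions always exists. Approximation and stability bounds need more than measurability, and regularity of the map is usually assumed; see, for example, \cite{zhou}. It is therefore a basic problem to know how regular a conditional generator can be.

Recently, \cite{chang} introduced the conditional F\"ollmer flow and proved an end-to-end convergence theorem for it. They argue that conditional sampling is intrinsically harder than unconditional sampling, that one model should be shared by all conditions, and that the flow can afterwards be replaced by a one-step generator. When the score of the data is bounded by $U$, their velocity field has a Lipschitz constant in $\y$ that is linear in $U$. Their bound for the flow map stopped at time $T$ is much larger, namely $\exp\{d_x(1-T)^{-2}\}$. This leaves two questions. Is an exponential constant a feature of the analysis, of the flow, or of every generator? Does sharing one generator among the conditions have a cost of its own?

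Existing upper bounds concern particular constructions. Continuous or smooth representations of sufficiently regular Markov kernels were obtained by \cite{blumenthal}, \cite{quas} and \cite{jost}. The F\"ollmer flow map coincides with the heat flow map of \cite{kim}. For $U$-log-Lipschitz perturbations of strongly log-concave measures, it satisfies dimension-free Lipschitz bounds of the form $\exp\{\mathcal O(U^2)\}$, both in the noise \citep{fathi,brigati} and with respect to the target \citep{chewi}. See \cite{stephanovitch} for other flows. \cite{gao} compare Gr\"onwall bounds with the Lipschitz budget of a distilled network, and point out that this comparison is not a lower bound.

Existing lower bounds look at one distribution at a time. By Gaussian isoperimetry, a Lipschitz generator must put mass between separated modes \citep{tanielian,salmona}. \cite{soh} and \cite{zeng} study this disconnectedness for conditional models at a fixed condition, and \cite{cornish} treat the further restrictions caused by invertibility. None of these results separates a joint generator from a family of unrelated ones.

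In this paper, we answer both questions for all low-noise conditional densities on a cube. The main contributions are as follows.

Firstly, we identify the exact exponential growth rate of the best Lipschitz constant, and of the best Wasserstein-2 error under a Lipschitz constraint. There are exactly two obstructions. One is the barrier between the modes of a single conditional distribution. The other is the failure of likely responses to be selectable continuously in the condition. No convexity, nondegeneracy or manifold structure is assumed. The main work is a construction that attains both lower bounds at once and samples exactly. To the best of our knowledge, the matching upper bound is new even without a condition.

Secondly, we show that the second obstruction can be exponentially larger than the first. This happens for the posterior distribution in phase retrieval with two complex unknowns, and it persists under small perturbations of the model. The lower bound uses no regularity in the noise, so it also applies to stochastic samplers. It disappears if the sampler may first draw one of $d_y+1$ labels with probabilities depending on $\y$.

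Thirdly, for a bounded score we prove that the conditional F\"ollmer flow map is jointly Lipschitz with constant $CU^{2d_x+2}/\min p$, whatever the stopping time. The power of $\min p$ cannot be lowered by any generator.

Several ingredients are classical. The barrier height governs low-temperature spectral gaps \citep{holley}. Extending a selection over successive skeleta is the method of obstruction theory \citep{steenrod}, and restriction to a generic skeleton is a standard device for Sobolev maps \citep{white,hang}. Covering the conditions by a few sets with local selections goes back to \cite{schwarz}; see also \cite{farber}.

The paper is organized as follows. Section \ref{sec:pre} gives the setting and the bound for the F\"ollmer flow. Section \ref{sec:proc} describes the optimal generator, and Section \ref{sec:theory} gives the lower bounds and the main theorem. Section \ref{sec:ex} computes the exponents in examples, and Section \ref{sec:disc} discusses limitations. The proofs are in the supplementary material.

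\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\cX=[0,1]^{d_x}$ and $\cY=[0,1]^{d_y}$, with $(d_x,d_y)$ fixed. We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, $\|\cdot\|_\op$ for the operator norm, $W_2$ for the Wasserstein-2 distance and $\mathrm{TV}$ for the total variation distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $a_+=a\vee0$. We use the conventions $\inf\emptyset=\infty$ and $e^{-\infty}=0$. Positive constants $c$ and $C$ may change from line to line. They never depend on $\beta$, on the Lipschitz budget $L$ or on the generator.

\subsection{Generators and the Conditional F\"ollmer Flow}

\begin{definition}[Joint and separate generators]
A generator is a measurable map $\G:\R^m\times\cY\to\R^{d_x}$, where $m$ is arbitrary. We denote by $P_\G(\cdot\,|\,\y)$ the law of $\G(\Z,\y)$ with $\Z\sim\mathcal N(\mathbf 0,\mathbf I_m)$. The generator is exact if this law is the target for every $\y\in\cY$. The class $\cG(L)$ consists of the generators that are $L$-Lipschitz in $(\z,\y)$. The class $\cG^\sep(L)$ consists of those that are $L$-Lipschitz in $\z$ for each $\y$.
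\end{definition}

A member of $\cG^\sep(L)$ is a collection of unconditional generators, one for each condition. Comparing the two classes isolates the cost of a joint model.

Let $\X$ have conditional density $p(\x\,|\,\y)$ on $\cX$ given $\Y=\y$. Put $\W_t=t\X+\sqrt{1-t^2}\,\W$, where $\W$ is an independent standard Gaussian vector. The conditional F\"ollmer flow map solves $\partial_t\F_t=\mathbf v_{\rm F}(\F_t,\y,t)$ with $\F_0(\z,\y)=\z$, where
\[
\mathbf v_{\rm F}(\x,\y,t)=\E\Big(\X-\frac{t\,\W}{\sqrt{1-t^2}}\,\Big|\,\W_t=\x,\Y=\y\Big)
=\frac{\E(\X\,|\,\W_t=\x,\Y=\y)-t\x}{1-t^2}\,.
\]
By Theorem 1 of \cite{chang}, the flow is well defined for $t<1$, and $\F_t(\Z,\y)$ has the conditional density $f_t(\cdot\,|\,\y)$ of $\W_t$ given $\Y=\y$.

\begin{theorem}\label{thm:flow}
Suppose that $\log p$ is $U$-Lipschitz on $\cX\times\cY$ with $U\ge2$. There is a constant $C$ depending only on $d_x$ such that
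\[
\F_T\in\cG\big(CU^{2d_x+2}/\min p\big)\qquad\text{for all }T\in[0,1)\,.
\]
Moreover, $\F_1=\lim_{T\to1}\F_T$ exists pointwise and is an exact generator in the same class.
\end{theorem}

The proof is given in Section \ref{app:flow}. After a rescaling the flow expands in every direction, so its largest stretching is controlled by its Jacobian determinant, which is a ratio of densities.

\subsection{Low-Noise Targets and Two Exponents}

\begin{assumption}[Low-noise conditional density]\label{a:V}
For $\beta\ge2$, the target is $p_\beta(\x\,|\,\y)\propto e^{-\beta V(\x,\y)}$ on $\cX$. For some $\ell\ge1$, the potential satisfies $|V(\x,\y)-V(\x',\y')|\le\ell(|\x-\x'|_2+|\y-\y'|_2)$, and $\min_\x V(\x,\y)=0$ for every $\y$.
\end{assumption}

\begin{assumption}[Distribution of the condition]\label{a:y}
The density $p_y$ on $\cY$ is bounded below by a positive constant that does not depend on $\beta$.
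\end{assumption}

The normalization of $V$ is no restriction, since subtracting $\min_\x V(\x,\y)$ preserves the Lipschitz property and the target. Assumption \ref{a:V} covers the posterior under a uniform prior in every Lipschitz inverse problem with Gaussian noise of variance $1/\beta$. The normalizing integral lies between $c\beta^{-d_x}$ and $1$, and its logarithm is $\ell\beta$-Lipschitz. Hence
\begin{equation}\label{eq:p}
e^{-\beta V}\le p_\beta\le C\beta^{d_x}e^{-\beta V}\,,\qquad \log p_\beta\ \text{is $C\beta$-Lipschitz}.
\end{equation}
We use the sampling error of \cite{chang} and its optimal value,
\[
\mathcal R_\beta(\G)=\int W_2^2\big(P_\G(\cdot\,|\,\y),p_\beta(\cdot\,|\,\y)\big)p_y(\y)\dd\y\,,\qquad
\mathcal E_\beta(L)=\inf_{\G\in\cG(L)}\mathcal R_\beta(\G)\,.
\]
Let $L_\beta$ be the infimum of all $L\ge1$ for which $\cG(L)$ contains an exact generator. Define $\mathcal E^\sep_\beta(L)$ and $L_\beta^\sep$ in the same way from $\cG^\sep(L)$.

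\begin{definition}[Barrier exponent]
Let $M(\x,\x';\y)$ be the infimum of $\max_tV(\bga(t),\y)$ over continuous paths $\bga$ in $\cX$ from $\x$ to $\x'$, and let $D(\x,\x';\y)=M(\x,\x';\y)-\{V(\x,\y)\vee V(\x',\y)\}$. For $\lambda\ge0$, set
\[
H=\sup_{\x,\x',\y}D(\x,\x';\y)\,,\qquad
b(\lambda)=\inf\{V(\x,\y)\vee V(\x',\y):D(\x,\x';\y)>\lambda\}\,.
\]
\end{definition}

Thus $b(\lambda)$ is the lowest level at which two responses are separated by a barrier higher than $\lambda$. It is infinite if and only if $\lambda\ge H$.

To motivate the second exponent, freeze the noise of a generator with $L=e^{\lambda\beta}$. What remains is a continuous selection $\y\mapsto\G(\z,\y)$. If it returns an unlikely response on a set of conditions of codimension $j$, then it does so on a neighborhood of volume about $L^{-j}$. The target permits this only for responses with $V\le j\lambda$. A generic $j$-dimensional skeleton meets only the sets of codimension at most $j$, which suggests the following definition.

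\begin{definition}[Gluing exponent]\label{def:glue}
For an integer $r\ge1$, let $\cY_r^j$ be the set of $\y\in\cY$ with at most $j$ coordinates outside $r^{-1}\mathbb Z$. For $\lambda\ge0$ and $0\le k\le d_y$, call $(\lambda,k)$ admissible if, for every $\epsilon>0$, there are an integer $r\ge1/\epsilon$ and a continuous map $\s:\cY\to\cX$ such that
\begin{equation}\label{eq:sel}
V(\s(\y),\y)\le j\lambda+\epsilon\qquad\text{for all }\y\in\cY_r^j
\end{equation}
and all $j=0,\ldots,k$. Set $\Lambda_k=\inf\{\lambda:(\lambda,k)\text{ is admissible}\}$, $\Lambda=\Lambda_{d_y}$, and $k(\lambda)=\inf\{k:\Lambda_k>\lambda\}$.
\end{definition}

Interpolating minimizers of $V$ at the vertices shows that $0=\Lambda_0\le\Lambda_1\le\cdots\le\Lambda_{d_y}\le\max V$. Because of the slack $\epsilon$, the pair $(\lambda,k)$ is admissible exactly when $\lambda\ge\Lambda_k$. The definition involves only continuous maps, so $\Lambda_k$ can be computed by homotopy arguments, as in Section \ref{sec:ex}.

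\section{Sampling Procedure}\label{sec:proc}

We now turn a single selection into a generator. Fix $\lambda,\epsilon>0$ and $k\in\{1,\ldots,d_y\}\cup\{\infty\}$. Suppose that an integer $r\ge1$ and a Lipschitz map $\s:\cY\to\cX$ satisfy
\begin{itemize}
\item[(S1)] $|V(\x,\y)-V(\x,\y')|\le\epsilon$ whenever $|\y-\y'|_\infty\le2/r$;
\item[(S2)] inequality \eqref{eq:sel} holds for every $j\in\{0,\ldots,d_y\}$ with $j<k$.
\end{itemize}
Put $\delta=e^{-\beta(\lambda+6\epsilon)}$. The procedure has three components.

The first is a soft rounding of the condition. Let $\theta:\R\to\R$ be the continuous function that equals $n$ on $[n-1/2+\delta,n+1/2-\delta]$ for each $n\in\mathbb Z$ and is affine on each remaining interval. For $\ba\in\R^{d_y}$, let $\Theta(\ba)$ be the projection of $r^{-1}(\theta(a_1),\ldots,\theta(a_{d_y}))$ onto $\cY$.

The second is a family of local samplers. Let $\Delta=1/\lceil\beta\rceil$, and call the points $\w\in\cX\cap\Delta\mathbb Z^{d_x}$ nodes. The functions $\psi_\w(\x)=\prod_i(1-|x_i-w_i|/\Delta)_+$ sum to one on $\cX$. For $\bc\in\cX$ and $\bxi=(\bxi',\bxi'')\in[0,1]^{2d_x}$, let $\mathbf P(\bc,\bxi)$ be the point $\bc+\Delta(\bxi'-\bxi'')$, reflected into $\cX$ across any face that it crosses. Given a positive conditional density $q$, to be chosen later, put
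\[
\pi_\w(\y)=\int_\cX\psi_\w(\x)q(\x\,|\,\y)\dd\x\,,\qquad
g_\w(\bxi,\y)=\frac{q(\mathbf P(\w,\bxi)\,|\,\y)}{\pi_\w(\y)}\int_\cX\psi_\w(\x)\dd\x\,.
\]
For a positive density $g$ on a unit cube, let $\mathbf T_g$ be the Knothe--Rosenblatt map, which sends the uniform distribution to $g$ by successive conditional quantiles \citep{rosenblatt}.

The third is a path $\bga_{\yb,\w}:[0,1]\to\cX$ from $\s(\yb)$ to $\w$, for every vertex $\yb\in\cY_r^0$ and every node $\w$.

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 1.} A joint generator.\smallskip\hrule\smallskip
\noindent{\bf Input:} a condition $\y$ and a Gaussian vector $\Z\in\R^{2d_x+2d_y+1}$.
\begin{enumerate}
\item Apply $\Phi$ to each coordinate of $\Z$ to obtain independent uniform variables $u\in[0,1]$, $\boldsymbol\zeta',\boldsymbol\zeta''\in[0,1]^{d_y}$ and $\bom\in[0,1]^{2d_x}$.
\item Set $\ba=r\y+\boldsymbol\zeta'-\boldsymbol\zeta''$. Let $\n$ be the nearest integer point to $\ba$, and let $\yb$ be the projection of $\n/r$ onto $\cY$.
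\item Order the nodes by decreasing $V(\cdot,\yb)$, and cut $[0,1)$ into consecutive intervals of lengths $\pi_\w(\y)$. Let $\w$ be the node whose interval contains $u$. Write $u$ as the midpoint of this interval plus $e_0\pi_\w(\y)$.
\item Set $\alpha=2\wedge\big[\delta^{-1}\{1/2-\delta-(|e_0|\vee|\ba-\n|_\infty)\}_+\big]$ and $\mu=(\alpha-1)_+$.
\item Set $\bc=\s(\Theta(\ba))$ if $\alpha=0$, and $\bc=\bga_{\yb,\w}(\alpha\wedge1)$ otherwise.
\end{enumerate}
\noindent{\bf Output:} $\G(\Z,\y)=\mathbf P(\bc,\mathbf T_g(\bom))$, where $g=1-\mu+\mu g_\w(\cdot,\y)$.
\smallskip\hrule\bigskip

With probability $1-\mathcal O(\delta)$ we have $\alpha=2$, and the output is then a draw from $q$. Before a discrete choice in Step 2 or Step 3 changes, the output retreats along its path to the selection $\s$. This keeps the map continuous, at the price of some misplaced mass. Below the two obstructions, the misplaced density is pointwise much smaller than $p_\beta$. It can therefore be cancelled exactly by a small change of $q$, which is found from a linear equation.

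\begin{proposition}\label{prop:upper}
Let Assumption {\rm\ref{a:V}} and conditions {\rm(S1)--(S2)} hold. For all large $\beta$, the density $q$ and the paths can be chosen so that Algorithm {\rm1} defines an $\cX$-valued generator $\G\in\cG(e^{\beta(\lambda+9\epsilon)})$ with
\[
\sup_{\y\in\cY}\mathrm{TV}\big(P_\G(\cdot\,|\,\y),p_\beta(\cdot\,|\,\y)\big)\le\exp\big[-\beta\min\{b(\lambda)+\lambda,\ k\lambda\}\big]\,.
\]
In particular, $\G$ is exact if $\lambda\ge H$ and $k=\infty$.
\end{proposition}

The proof is given in Section \ref{app:upper}.

\section{Theoretical Analysis}\label{sec:theory}

The error of any Lipschitz generator has two sources.
\begin{itemize}
\item (Barrier Error) For a fixed condition, the output must travel between separated modes as the noise varies.
\item (Gluing Error) For a fixed noise, the output must form a continuous selection as the condition varies.
\end{itemize}
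The next two propositions bound these errors from below. They are proved in Sections \ref{app:barrier} and \ref{app:glue}.

\begin{proposition}\label{prop:barrier}
Let Assumptions {\rm\ref{a:V}} and {\rm\ref{a:y}} hold, and let $0\le\lambda<H$ and $b'>b(\lambda)$. For all large $\beta$ and all $1\le L\le e^{\lambda\beta}$, we have $\mathcal E^\sep_\beta(L)\ge e^{-\beta b'}/L$.
\end{proposition}

\begin{proposition}\label{prop:glue}
Let Assumptions {\rm\ref{a:V}} and {\rm\ref{a:y}} hold, and let $0\le\lambda<\Lambda_k$. There are $\epsilon,c,\beta_0>0$ with the following properties. Let $L\ge1$, and let $\G$ be any generator that is $L$-Lipschitz in $\y$ for each $\z$.
\begin{enumerate}
\item[\rm(i)] If $\G$ takes values in $\cX$, then
\[
\sum_{j=0}^kL^j\int_\cY\PP\{V(\G(\Z,\y),\y)>j\lambda+\epsilon\}\dd\y\ge c\,.
\]
\item[\rm(ii)] If $\beta\ge\beta_0$ and $L\le e^{\lambda\beta}$, then $\mathcal R_\beta(\G)\ge cL^{-k}$.
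\item[\rm(iii)] If $\beta\ge\beta_0$ and $L\le e^{\lambda\beta/2}$, then $\int\chi^2\big(P_\G(\cdot\,|\,\y)\,\|\,p_\beta(\cdot\,|\,\y)\big)p_y(\y)\dd\y\ge e^{c\beta}$.
\end{enumerate}
\end{proposition}

Part (iii) shows that an exponential constant is needed not only for exactness, but already for a bounded $\chi^2$-divergence. For $\lambda>0$, define the nondecreasing functions
\[
\rho^\sep(\lambda)=b(\lambda)+\lambda\,,\qquad\rho(\lambda)=\min\{b(\lambda)+\lambda,\ k(\lambda)\lambda\}\,.
\]
Combining Propositions \ref{prop:upper}--\ref{prop:glue} gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions {\rm\ref{a:V}} and {\rm\ref{a:y}} hold. Then
\[
\lim_{\beta\to\infty}\frac{\log L_\beta}{\beta}=H\vee\Lambda\,,\qquad
\lim_{\beta\to\infty}\frac{\log L^\sep_\beta}{\beta}=H\,.
\]
Moreover,
\[
\lim_{\beta\to\infty}\frac{\log\mathcal E_\beta(e^{\lambda\beta})}{\beta}=-\rho(\lambda)\,,\qquad
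\lim_{\beta\to\infty}\frac{\log\mathcal E^\sep_\beta(e^{\lambda\beta})}{\beta}=-\rho^\sep(\lambda)
\]
at every $\lambda>0$ where the respective right-hand side is left-continuous, and hence for all but countably many $\lambda$.
\end{theorem}

A joint generator is therefore exponentially less regular than separate ones if and only if $\Lambda>H$. This cost can be avoided by adding one discrete draw.

\begin{theorem}\label{thm:gate}
Let Assumption {\rm\ref{a:V}} hold and let $\lambda>H$. There are nonnegative Lipschitz functions $\vartheta_0,\ldots,\vartheta_{d_y}$ on $\cY$, summing to one and independent of $\beta$, such that for all large $\beta$ there are $\G_0,\ldots,\G_{d_y}\in\cG(e^{\lambda\beta})$ with
\[
p_\beta(\cdot\,|\,\y)=\sum_{i=0}^{d_y}\vartheta_i(\y)P_{\G_i}(\cdot\,|\,\y)\qquad\text{for all }\y\in\cY\,.
\]
\end{theorem}

The next proposition shows that the gap cannot be seen with a scalar response or a scalar condition, and that it is stable when it occurs.

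\begin{proposition}\label{prop:basic}
{\rm(i)} If $d_x=1$ or $d_y=1$, then $\Lambda\le H$. {\rm(ii)} On the potentials allowed by Assumption {\rm\ref{a:V}}, both $H$ and $H\vee\Lambda$ are Lipschitz in the supremum norm. In particular, $\Lambda>H$ is an open condition.
\end{proposition}

Theorems \ref{thm:main} and \ref{thm:gate} and Proposition \ref{prop:basic} are proved in Section \ref{app:main}.

\begin{remark}
By \eqref{eq:p} and Theorem {\rm\ref{thm:flow}}, the F\"ollmer flow has exponent at most $\max V$. For $V=\sin^2(\pi x_1)$ we have $H=\max V$, so no generator has a better worst case. The flow is not optimal for every target. Take $d_x\ge2$ and $V=\big||\x-\x_0|_2-1/4\big|$, where $\x_0$ is the center of $\cX$. Then $H=\Lambda=0$. By symmetry $\F_1(\mathbf 0,\y)=\x_0$. If $\F_1\in\cG(L)$, comparing the masses of the balls of radii $1/(L\beta)$ about $\mathbf 0$ and $1/\beta$ about $\x_0$ gives $L\ge c\beta^{-1}e^{\beta/(4d_x)}$.
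\end{remark}

\begin{remark}
Consider an Euler scheme on a unit time interval, with or without additive noise, whose initial value and noise do not depend on $\y$. If the drift is $\gamma$-Lipschitz in each of $\x$ and $\y$, the output is $e^\gamma$-Lipschitz in $\y$ for each realization of the noise. For $\gamma\le\lambda\beta$ with $\lambda<\Lambda_k$ and large $\beta$, Proposition {\rm\ref{prop:glue}} gives a sampling error of at least $ce^{-k\gamma}$. This holds for every interpolant, number of steps and training method.
\end{remark}

\section{Examples}\label{sec:ex}

We use centered cubes in this section. Rescaling them to unit cubes changes Lipschitz constants and errors by constant factors, and leaves the exponents unchanged. The proofs are in Section \ref{app:ex}.

\subsection{Phase Retrieval}

Let $\X$ be uniform on $[-2,2]^4\subset\mathbb C^2$. We observe its three Stokes parameters with Gaussian noise of variance $\sigma^2$, that is,
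\[
\Y\sim\mathcal N(\mathbf h(\X),\sigma^2\mathbf I_3)\,,\qquad
\mathbf h(x_1,x_2)=(|x_1|^2-|x_2|^2,\ 2x_1\bar x_2)\in\R\times\mathbb C\,.
\]
For $\y\in[-1,1]^3$, the posterior satisfies Assumption \ref{a:V} with $V=|\mathbf h(\x)-\y|_2^2/2$ and $\beta=\sigma^{-2}$. For $\y\neq\mathbf 0$ it concentrates near the circle $\mathbf h^{-1}(\y)$, which is easy to sample. These circles form the Hopf fibration, so no point can be chosen on them continuously.

\begin{corollary}\label{cor:hopf}
In this model, $H=\Lambda_1=0$ and $\Lambda_2=\Lambda_3=1/4$. The following assertions hold.
\begin{enumerate}
\item[\rm(i)] As $\sigma\to0$, $L^\sep_\beta=\exp\{o(\sigma^{-2})\}$ and $L_\beta=\exp[\{1/4+o(1)\}\sigma^{-2}]$. For $L=e^{\lambda\beta}$ with $0<\lambda<1/4$, we have $\mathcal E_\beta(L)=L^{-2+o(1)}$.
\item[\rm(ii)] As $\sigma\to0$, $\mathcal E^\sep_\beta(4)\to0$, whereas $\liminf\mathcal E_\beta(L)\ge cL^{-2}$ for each fixed $L\ge1$.
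\item[\rm(iii)] Let $f_T(\cdot\,|\,\y)$ be the F\"ollmer marginal of the noiseless posterior, which is uniform on $\mathbf h^{-1}(\y)$. It has an exact generator in $\cG^\sep(5)$. For $T$ close to $1$, every exact generator in $\cG(L)$ has $L\ge\exp\{c/(1-T)\}$.
\end{enumerate}
\end{corollary}

By (iii), when only bounded support is assumed, a joint Lipschitz constant exponential in $(1-T)^{-1}$ cannot be avoided by any sampler that has the marginals of the flow.

\subsection{Obstructions of Every Order}

\begin{corollary}\label{cor:sphere}
Let $k\ge2$, and let $V(\x,\y)=\big||\x|_2-1\big|+|\x|_2|\y|_2-\x^{\rm T}\y$ on $[-1,1]^k\times[-1,1]^k$. Then $H=\Lambda_{k-1}=0$ and $\Lambda_k=1/k$. Hence $L_\beta^\sep=e^{o(\beta)}$ and $L_\beta=e^{\beta/k+o(\beta)}$, and $\mathcal E_\beta(L)=L^{-k+o(1)}$ for $L=e^{\lambda\beta}$ with $0<\lambda<1/k$.
\end{corollary}

Together with Proposition \ref{prop:basic}, this shows that $d_x=d_y=2$ are the smallest dimensions in which the gap occurs.

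\section{Discussion}\label{sec:disc}

We have determined, to exponential order, the regularity and accuracy available to any Lipschitz conditional generator. The result gives a precise sense in which conditional sampling is harder than unconditional sampling. It also explains why a regular velocity field need not lead to a regular one-step generator: the velocity averages over the likely responses, while a generator has to select one.

The results have limits. They concern fixed dimensions and a fixed potential, and the $o(1)$ terms depend on the complexity of the selection $\s$. A version uniform over potentials would need quantitative bounds on homotopies. They also concern representation, and Algorithm 1 uses knowledge of $V$. We do not treat estimation from data, for which see \cite{chang} and \cite{park}. Finally, the exact exponent of the F\"ollmer flow for a given potential remains open, as does the best exponent among invertible generators.

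\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

In this section, constants depend only on $d_x$. For the Lipschitz bound we may assume that $\log p$ is smooth. Indeed, extending, mollifying and renormalizing gives smooth $2U$-Lipschitz functions converging uniformly to $\log p$. The velocity fields then converge uniformly for $t\le T$, and so do the flows.

Put $\tau=t/\sqrt{1-t^2}$ and $\mathbf R_\tau=\sqrt{1+\tau^2}\,\F_t(\z,\y)$. Direct differentiation gives $\partial_\tau\mathbf R_\tau=\mathbf m_\tau(\mathbf R_\tau,\y)$, where $\mathbf m_\tau(\mathbf r,\y)$ is the mean of the density on $\cX$ proportional to
\begin{equation}\label{eq:post}
p(\x\,|\,\y)\exp(\tau\mathbf r^{\rm T}\x-\tau^2|\x|_2^2/2)\,.
\end{equation}
Fix a trajectory, and let $\bSi_\tau$ be the covariance matrix of \eqref{eq:post} at $\mathbf r=\mathbf R_\tau$. As in \cite{chang}, differentiation gives $\nabla_{\mathbf r}\mathbf m_\tau=\tau\bSi_\tau$, and $\nabla_\y\mathbf m_\tau$ is the covariance of $\X$ and $\nabla_\y\log p(\X\,|\,\y)$ under \eqref{eq:post}. Hence $\|\nabla_\y\mathbf m_\tau\|_\op\le U\|\bSi_\tau\|_\op^{1/2}$. With $\Gamma(s,\tau)=\exp(\int_s^\tau s'\|\bSi_{s'}\|_\op\dd s')$, Gr\"onwall's inequality yields
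\begin{equation}\label{eq:var}
\|\nabla_\z\mathbf R_\tau\|_\op\le\Gamma(0,\tau)\,,\qquad
\|\nabla_\y\mathbf R_\tau\|_\op\le U\int_0^\tau\Gamma(s,\tau)\|\bSi_s\|_\op^{1/2}\dd s\,.
\end{equation}

{\bf Step 1: $\tau\le U$.} Since $\bSi_\tau$ is positive semi-definite, its operator norm is at most its trace. By Liouville's formula, $\Gamma(0,U)\le\det\nabla_\z\mathbf R_U$. The map $\z\mapsto\mathbf R_U$ is a diffeomorphism sending the standard Gaussian law to that of $U\X+\W$. The change of variables formula therefore gives
\begin{equation}\label{eq:det}
\Gamma(0,U)\le\frac1{\min p}\prod_{i=1}^{d_x}\frac{\varphi(z_i)}{\int_0^1\varphi(R_{U,i}-Ux)\dd x}\,.
\end{equation}
Fix $i$, and let $A$ be the distance from $R_{U,i}$ to $[0,U]$. The denominator of the $i$th factor is at least $U^{-1}\int_A^{A+1}\varphi\ge c\varphi(A)/\{U(1+A)\}$. If $A=0$, the factor is at most $CU$.

If $A>0$, we may assume $R_{U,i}=-A$, after replacing $x_i$ by $1-x_i$ if necessary. Since $m_{\tau,i}\ge0$, the function $A_\tau=-R_{\tau,i}$ decreases from $|z_i|$ to $A$ on $[0,U]$. The $i$th marginal of \eqref{eq:post} has logarithmic derivative at least $-a$, where $a=\tau A_\tau+\tau^2+U$. It thus stochastically dominates the density proportional to $e^{-ax}$ on $[0,1]$. Using $e^a-1\ge a+a^2/2$, we obtain
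\[
m_{\tau,i}\ge\frac1a-\frac1{e^a-1}\ge\frac1{a+2}\ge\frac1{\tau A_\tau+2U^2}\,.
\]
Consequently,
\[
\frac{z_i^2-A^2}2=\int_0^UA_\tau m_{\tau,i}\dd\tau\ge\int_0^U\frac{A\dd\tau}{\tau A+2U^2}=\log\Big(1+\frac A{2U}\Big)\,.
\]
Thus $\varphi(z_i)\le2U\varphi(A)/(1+A)$. Every factor in \eqref{eq:det} is at most $CU^2$, and $\Gamma(0,U)\le CU^{2d_x}/\min p$.

{\bf Step 2: $\tau\ge U$.} We use a covariance bound of \cite{brigati}, with a short proof. Let $\nu$ be the law \eqref{eq:post} with the factor $p$ removed. It is $\tau^2$-strongly log-concave, so its covariance is at most $\tau^{-2}\mathbf I$. The logarithmic Sobolev and transport inequalities \citep{otto} give $W_2^2(\nu',\nu)\le\tau^{-4}\int|\nabla\log(\mathrm d\nu'/\mathrm d\nu)|_2^2\dd\nu'$. Taking $\nu'$ to be \eqref{eq:post}, we have $W_2(\nu',\nu)\le U/\tau^2$. Standard deviations of unit linear functionals are $1$-Lipschitz in $W_2$, so
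\[
\|\bSi_\tau\|_\op^{1/2}\le\frac1\tau+\frac U{\tau^2}\,,\qquad\text{and hence}\qquad
\Gamma(s,\tau)\le e^{5/2}\,\frac\tau s\quad\text{for }U\le s\le\tau\,.
\]

{\bf Step 3.} For $s\le U\wedge\tau$ we now have $\Gamma(s,\tau)\le C(1+\tau)\Gamma(0,U)$ and $\|\bSi_s\|_\op\le d_x$. The range $s\ge U$ contributes at most $CU\tau\int_U^\infty s^{-2}\dd s=C\tau$ to the second bound in \eqref{eq:var}. Both bounds in \eqref{eq:var} are therefore at most $C(1+\tau)U^2\Gamma(0,U)$. Dividing by $\sqrt{1+\tau^2}$ proves the Lipschitz estimate.

By Jensen's inequality, $\E|\partial_t\F_t(\Z,\y)|_2^2\le d_x/(1-t^2)$. The square root of this bound is integrable, so $\F_t(\Z,\y)$ converges in $L^2$ as $t\to1$, and the limit has density $p(\cdot\,|\,\y)$. The uniform Lipschitz bound turns this into pointwise convergence and passes to the limit. \hfill$\Box$

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

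\begin{lemma}\label{lem:KR}
Let $g$ and $\tilde g$ be $A$-Lipschitz probability densities on $[0,1]^d$ with values in $[1/A,A]$. Then $|\mathbf T_g(\bom)-\mathbf T_{\tilde g}(\tilde\bom)|_2\le C(|\bom-\tilde\bom|_2+\sup|g-\tilde g|)$, where $C$ depends only on $(A,d)$.
\end{lemma}

\noindent{\it Proof.} The $i$th coordinate $\xi_i$ of $\mathbf T_g(\bom)$ solves $F_i(\xi_i\,|\,\xi_1,\ldots,\xi_{i-1})=\omega_i$, where $F_i$ is the conditional distribution function. This function is a ratio of integrals of $g$ with denominator at least $1/A$. It is therefore $C$-Lipschitz in $(\xi_1,\ldots,\xi_{i-1})$ and in $g$, and its derivative in $\xi_i$ is at least $A^{-2}$. The claim follows by induction on $i$. \hfill$\Box$

\medskip
Let $\mathbb B$ be the Banach space of Lipschitz functions on $\cX\times\cY$ with norm
\[
\|f\|=\operatorname*{ess\,sup}\ (|f|+|\nabla f|_2)/p_\beta\,.
\]
By \eqref{eq:p}, $\|p_\beta\|\le C\beta$. We consider conditional probability densities $q$ with $\|q-p_\beta\|\le1/2$. For any such $q$, the functions $\log q$ and $\log\pi_\w$ are $C\beta$-Lipschitz, and
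\begin{equation}\label{eq:pi}
c\beta^{-d_x}e^{-\beta V(\w,\y)}\le\pi_\w(\y)\le Ce^{-\beta V(\w,\y)}\,.
\end{equation}
Let $j(\ba)$ be the number of indices $i$ with $|a_i-n_i|>1/2-\delta$. Whenever $|\ba-r\y|_\infty\le1$, we have
\begin{equation}\label{eq:round}
\Theta(\ba)\in\cY_r^{j(\ba)}\,,\qquad|\Theta(\ba)-\y|_\infty\le2/r\,,\qquad|\yb-\y|_\infty\le2/r\,.
\end{equation}
If $\alpha>0$, then $j(\ba)=0$ and $\Theta(\ba)=\yb$. The proof has five steps.

{\bf Step 1: the paths.} Call $(\yb,\w)$ good if $M(\s(\yb),\w;\yb)\le V(\w,\yb)+\lambda+\epsilon$, and bad otherwise. For a good pair, take a path whose maximal potential is within $\epsilon$ of $M$. Divide $\cX$ into finitely many closed cubes of diameter at most $\epsilon/\ell$. The cubes met by the path contain a polygonal path with the same endpoints and at most one segment in each cube. Let $\bga_{\yb,\w}$ be this polygonal path at constant speed. It is $C$-Lipschitz, and
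\begin{equation}\label{eq:path}
V(\bga_{\yb,\w}(t),\yb)\le V(\w,\yb)+\lambda+3\epsilon\,,\qquad t\in[0,1]\,.
\end{equation}
For a bad pair, use the straight segment. By (S2), $V(\s(\yb),\yb)\vee V(\w,\yb)\le V(\w,\yb)+\epsilon$. A bad pair thus has $D(\s(\yb),\w;\yb)>\lambda$, which implies
\begin{equation}\label{eq:bad}
V(\w,\yb)\ge b(\lambda)-\epsilon\,.
\end{equation}
In particular, there are no bad pairs when $b(\lambda)=\infty$.

{\bf Step 2: the Lipschitz constant.} Fix an integer point $\n\in[-1,r+1]^{d_y}$, with its vertex $\yb$, and fix a node $\w$. Let $\Pi(\y)$ be the right endpoint of the interval of $\w$ in the ordering given by $\yb$. On the whole domain of $(\z,\y)$, define $e_{\n,\w}=\{u-\Pi(\y)\}/\pi_\w(\y)+1/2$. Define $\alpha_{\n,\w}$ by the formula for $\alpha$, using this $\n$ and $e_0=e_{\n,\w}$. These functions are locally Lipschitz, and at most one of them is positive at any point. Therefore
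\begin{equation}\label{eq:cg}
\begin{aligned}
\bc&=\s(\Theta(\ba))+\sum_{\n,\w}\{\bga_{\yb,\w}(\alpha_{\n,\w}\wedge1)-\s(\yb)\}\,,\\
g&=1+\sum_{\n,\w}(\alpha_{\n,\w}-1)_+\{g_\w(\cdot,\y)-1\}\,.
\end{aligned}
\end{equation}

Consider a point where $\alpha_{\n,\w}>0$. There $\Pi-\pi_\w\le u\le\Pi$. By (S1) and \eqref{eq:round}, each node $\w'$ preceding $\w$ satisfies $V(\w',\y)\ge V(\w,\y)-2\epsilon$. Hence \eqref{eq:pi} gives $\Pi\le\beta^Ce^{2\epsilon\beta}\pi_\w$. We also have $|\nabla\Pi|_2\le C\beta\Pi$.

Write $u=\Phi(z)$. For a standard normal $Z$, Jensen's inequality gives
\[
\varphi(z)/u=\E(-Z\,|\,Z\le z)\le\log\E(e^{-Z}\,|\,Z\le z)\le1+\log(1/u)\,.
\]
The function $u\{1+\log(1/u)\}$ is increasing on $(0,1]$, and $\log(1/\Pi)\le C\beta$ by \eqref{eq:pi}. Thus $|\nabla u|_2\le C\beta\Pi$, and
\[
|\nabla e_{\n,\w}|_2\le(|\nabla u|_2+|\nabla\Pi|_2+|\nabla\pi_\w|_2)/\pi_\w\le\beta^Ce^{2\epsilon\beta}\,.
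\]
The gradient of $\alpha_{\n,\w}$ vanishes almost everywhere on its zero set, and $\ba$ is $C$-Lipschitz. Hence $\alpha_{\n,\w}$ is globally $\beta^Ce^{2\epsilon\beta}\delta^{-1}$-Lipschitz.

Since $\log q$ is $C\beta$-Lipschitz and $\Delta\le1/\beta$, the function $g_\w$ takes values in $[1/C,C]$. It is $C$-Lipschitz in $\bxi$ and $C\beta$-Lipschitz in $\y$, and Step 3 shows that it is a probability density. The sums in \eqref{eq:cg} have at most $\beta^C$ terms, and $\Theta$ is $C\delta^{-1}$-Lipschitz. By Lemma \ref{lem:KR}, the Lipschitz constant of $\G$ is at most $\beta^Ce^{\beta(\lambda+8\epsilon)}\le e^{\beta(\lambda+9\epsilon)}$ for large $\beta$.

{\bf Step 3: the output law.} Put $\psi(t)=(1-|t|/\Delta)_+/\Delta$. For uniform $\bxi$, the density of $\mathbf P(\bc,\bxi)$ on $\cX$ is
\[
K(\x,\bc)=\prod_{i=1}^{d_x}\{\psi(x_i-c_i)+\psi(x_i+c_i)+\psi(2-x_i-c_i)\}\,.
\]
It vanishes for $|\x-\bc|_\infty\ge\Delta$, and $K+|\nabla_\x K|_2\le\beta^C$. At a node, $K(\cdot,\w)=\psi_\w/\int_\cX\psi_\w$. It follows that $g_\w$ integrates to one, and that $\mathbf P(\w,\bxi)$ has density $\psi_\w q/\pi_\w$ when $\bxi$ has density $g_\w$. Since $\mu>0$ implies $\bc=\w$, the density of the output given $(\ba,e_0,\w)$ is
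\[
\mu\,\psi_\w q/\pi_\w+(1-\mu)K(\cdot,\bc)\,.
\]

Fix $\y$. Given $\ba$, the node has probabilities $\pi_\w(\y)$, and $e_0$ is uniform on $[-1/2,1/2]$ and independent of the node. Thus $\ba$, $e_0$ and $\w$ are independent. Also, $\ba-\n$ is uniform on $[-1/2,1/2]^{d_y}$. Hence $\kappa=\E\mu$ depends neither on $\y$ nor on $q$, and $1-\kappa\le C\delta$. Summing over the nodes, the output density is
\begin{equation}\label{eq:out}
\kappa q+\E\{(1-\mu)K(\cdot,\bc)\}\,.
\end{equation}

Define the event
\[
\mathcal B=\{j(\ba)\ge k\}\cup\{0<\alpha<1\text{ and }(\yb,\w)\text{ is bad}\}\,,
\]
on which $\mu=0$. Let $\bc^\circ=\w$ on $\mathcal B$, and $\bc^\circ=\bc$ otherwise. Both $\mu$ and $\bc^\circ$ are functions of $(\ba,e_0,\w)$ alone. With $\varpi(\boldsymbol\zeta)=\prod_i(1-|\zeta_i|)_+$, the density of $\boldsymbol\zeta'-\boldsymbol\zeta''$, set
\[
J_\w(\x,\y)=\int_{\R^{d_y}}\int_{-1/2}^{1/2}(1-\mu)K(\x,\bc^\circ)\,\varpi(\ba-r\y)\dd e_0\dd\ba\,.
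\]
This function does not depend on $q$, and $\int_\cX J_\w\dd\x=1-\kappa$. Define a linear operator on $\mathbb B$ by
\[
(\mathcal Sf)(\x,\y)=\kappa f(\x,\y)+\sum_\w J_\w(\x,\y)\int_\cX\psi_\w(\x')f(\x',\y)\dd\x'\,.
\]
It preserves integrals over $\cX$. Replacing $\bc$ by $\bc^\circ$ in \eqref{eq:out} gives exactly $\mathcal Sq$, so
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(P_\G(\cdot\,|\,\y),(\mathcal Sq)(\cdot,\y)\big)\le\PP(\mathcal B)\,.
\end{equation}

{\bf Step 4: solving $\mathcal Sq=p_\beta$.} The function $\varpi$ is bounded and Lipschitz. Thus $J_\w+|\nabla J_\w|_2$ is at most $\beta^C$ times the Lebesgue measure of the set of $(\ba,e_0)$ satisfying
\[
\mu<1\,,\qquad|\ba-r\y|_\infty\le1\,,\qquad|\x-\bc^\circ|_\infty\le\Delta\,.
\]
The last condition implies $\beta V(\x,\y)\le\beta V(\bc^\circ,\y)+C$. We split the set given by the first two conditions into the following parts.
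\begin{itemize}
\item The part where $\mathcal B$ occurs or $\alpha>0$ has measure at most $C\delta$. There $\bc^\circ$ equals $\w$ or lies on the path of a good pair. By (S1) and \eqref{eq:path}, $V(\bc^\circ,\y)\le V(\w,\y)+\lambda+5\epsilon$.
\item For each $j<k$, the part where $\alpha=0$ and $j(\ba)=j$ has measure at most $C\delta^{j\vee1}$. There $\bc^\circ=\s(\Theta(\ba))$. By (S1), (S2) and \eqref{eq:round}, $V(\bc^\circ,\y)\le j\lambda+2\epsilon$.
\end{itemize}
Since $V(\w,\y)\ge0$ and $\delta=e^{-\beta(\lambda+6\epsilon)}$, we obtain
\[
e^{\beta\{V(\x,\y)-V(\w,\y)\}}(J_\w+|\nabla J_\w|_2)
\le\beta^C\Big\{\delta e^{\beta(\lambda+5\epsilon)}+\sum_{j=0}^{d_y}\delta^{j\vee1}e^{\beta(j\lambda+2\epsilon)}\Big\}\le\beta^Ce^{-\epsilon\beta}\,.
\]
For $f\in\mathbb B$, the integral $\int\psi_\w f\dd\x'$ and its gradient in $\y$ are bounded by $C\|f\|e^{-\beta V(\w,\y)}$. Summing over the nodes and using $e^{-\beta V}\le p_\beta$ gives
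\[
\|\mathcal Sf-f\|\le\beta^Ce^{-\epsilon\beta}\|f\|\,.
\]
For large $\beta$, the Neumann series therefore defines $q=\mathcal S^{-1}p_\beta$, with $\|q-p_\beta\|\le\beta^Ce^{-\epsilon\beta}\le1/2$. This function is positive, and it integrates to one for each $\y$ because $\mathcal S$ preserves integrals. So Steps 2 and 3 apply to it.

{\bf Step 5: the error.} By (S1) and \eqref{eq:bad}, a bad pair has $V(\w,\y)\ge b(\lambda)-2\epsilon$. The independence of $\w$ and $(\ba,e_0)$, together with \eqref{eq:pi}, gives
\[
\PP(\mathcal B)\le C\delta^k+\beta^C\delta\,e^{-\beta\{b(\lambda)-2\epsilon\}}\le\exp\big[-\beta\min\{b(\lambda)+\lambda,\ k\lambda\}\big]
\]
for large $\beta$. The first term is absent if $k=\infty$, and the second is absent if $b(\lambda)=\infty$. Combining this with \eqref{eq:tv} completes the proof. \hfill$\Box$

\section{Proof of Proposition \ref{prop:barrier}}\label{app:barrier}

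We adapt the isoperimetric argument of \cite{tanielian} and \cite{salmona} to modes of exponentially small mass. Choose $\x_1,\x_2,\y_0$ with $a=V(\x_1,\y_0)\vee V(\x_2,\y_0)<b'$ and $M(\x_1,\x_2;\y_0)>a+\lambda$. Choose $\epsilon>0$ so small that $a+2\epsilon\le b'$ and $M(\x_1,\x_2;\y_0)>E+\epsilon$, where $E=a+\lambda+3\epsilon$. Put $\eta=\epsilon/(4\ell)$ and
\[
S=\{\x:V(\x,\y_0)\le E\}\,,\quad S_1=\{\x\in S:M(\x_1,\x;\y_0)\le E+\epsilon\}\,,\quad S_2=S\setminus S_1\,.
\]
On a segment of length at most $4\eta$ starting in $S$, the potential is at most $E+\epsilon$. Hence $S_1$ and $S_2$ are at distance at least $4\eta$, and $S_i$ contains all points of $\cX$ within $\eta$ of $\x_i$. Let $m_0=e^{-\beta(a+\epsilon)}$. For $|\y-\y_0|_2\le\eta$ and large $\beta$, \eqref{eq:p} and $L\le e^{\lambda\beta}$ give
\[
p_\beta(S_i\,|\,\y)\ge2m_0\,,\qquad p_\beta(\cX\setminus S\,|\,\y)\le e^{-\epsilon\beta}m_0/L\,.
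\]

Fix such a $\y$ and $\G\in\cG^\sep(L)$. Put $w=\eta^{-2}W_2^2(P_\G(\cdot\,|\,\y),p_\beta(\cdot\,|\,\y))$ and $A_i=\{\z:\operatorname{dist}(\G(\z,\y),S_i)\le\eta\}$. Markov's inequality under an optimal coupling gives
\[
\PP(\Z\in A_i)\ge2m_0-w\,,\qquad\PP(\Z\notin A_1\cup A_2)\le e^{-\epsilon\beta}m_0/L+w\,.
\]
Suppose that $w\le m_0$. The function $f(\z)=1\wedge\{L\operatorname{dist}(\z,A_1)/(2\eta)\}$ equals $0$ on $A_1$ and $1$ on $A_2$. The Gaussian inequality $\E|f-\E f|\le\sqrt{\pi/2}\,\E|\nabla f|_2$ holds in every dimension \citep{pisier}, and it yields
\[
m_0\le(L/\eta)\,\PP(\Z\notin A_1\cup A_2)\,.
\]
Hence $w\ge(\eta-e^{-\epsilon\beta})m_0/L$. Thus $w\ge cm_0/L$ for large $\beta$, and this also holds if $w>m_0$. Integrating over $\y$ gives $\mathcal R_\beta(\G)\ge cm_0/L\ge e^{-\beta b'}/L$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:glue}}\label{app:glue}

(i) Since $(\lambda,k)$ is not admissible, there is $\epsilon>0$ with the following property. For every $r\ge1/(3\epsilon)$ and every continuous $\s:\cY\to\cX$, there are $j\le k$ and $\y\in\cY_r^j$ with $V(\s(\y),\y)>j\lambda+3\epsilon$. Fix such an $r$ with $\ell\sqrt{d_y}/r\le\epsilon$. For each $j$, choose an $\epsilon/(2\ell L)$-net $N_j$ of $\cY_r^j$ with at most $CL^j$ points.

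Let $\boldsymbol\zeta$ be uniform on $\cY$ and independent of $\Z$, and write $\y^*=\y+(\boldsymbol\zeta-\y)/r\in\cY$. Apply the property above to $\s(\y)=\G(\Z,\y^*)$. The function $\y\mapsto V(\s(\y),\y)$ is $2\ell L$-Lipschitz, and $\ell|\y^*-\y|_2\le\epsilon$. So for every realization there are $j\le k$ and $\y\in N_j$ with
\[
V(\G(\Z,\y^*),\y^*)>j\lambda+\epsilon\,.
\]
For fixed $\y$, the point $\y^*$ is independent of $\Z$ and has density at most $r^{d_y}$. A union bound over the nets proves (i).

(ii) Projecting $\G$ onto $\cX$ increases neither its Lipschitz constant nor its error, so we may apply (i). By \eqref{eq:p} and Markov's inequality under an optimal coupling,
\[
\PP\{V(\G(\Z,\y),\y)>j\lambda+\epsilon\}\le C\beta^{d_x}e^{-\beta(j\lambda+\epsilon/2)}+(2\ell/\epsilon)^2W_2^2\big(P_\G(\cdot\,|\,\y),p_\beta(\cdot\,|\,\y)\big)\,.
\]
Since $L\le e^{\lambda\beta}$, part (i) and Assumption \ref{a:y} give $c\le C\beta^{d_x}e^{-\epsilon\beta/2}+CL^k\mathcal R_\beta(\G)$. This proves (ii).

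(iii) Let $I$ be the integral of the $\chi^2$-divergence with respect to $\mathrm d\y$, and assume that it is finite. Then projecting onto $\cX$ leaves $P_\G(\cdot\,|\,\y)$ unchanged for almost every $\y$. By the Cauchy--Schwarz inequality, the $j$th integral in (i) is at most $\{C(1+I)\beta^{d_x}e^{-\beta(j\lambda+\epsilon)}\}^{1/2}$. Since $L\le e^{\lambda\beta/2}$, we obtain $1+I\ge c\beta^{-d_x}e^{\epsilon\beta}$. Assumption \ref{a:y} completes the proof. \hfill$\Box$

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gate} and Proposition \ref{prop:basic}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

{\it Lower bounds.} Since $\cG(L)\subset\cG^\sep(L)$, Propositions \ref{prop:barrier} and \ref{prop:glue} give, for every $\lambda>0$,
\[
\liminf_{\beta\to\infty}\beta^{-1}\log\mathcal E_\beta(e^{\lambda\beta})\ge-\rho(\lambda)\,,\qquad
\liminf_{\beta\to\infty}\beta^{-1}\log\mathcal E^\sep_\beta(e^{\lambda\beta})\ge-\rho^\sep(\lambda)\,.
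\]
In particular, for large $\beta$ there is no exact generator in $\cG(e^{\lambda\beta})$ if $\lambda<H\vee\Lambda$, and none in $\cG^\sep(e^{\lambda\beta})$ if $\lambda<H$.

{\it Joint upper bound.} Let $0<\lambda'<\lambda$, $\epsilon=(\lambda-\lambda')/11$ and $k=k(\lambda')$. The pair $(\lambda',(k-1)\wedge d_y)$ is admissible. Apply Definition \ref{def:glue} with a tolerance much smaller than $\epsilon$, and approximate the resulting selection uniformly by a multilinear interpolant. This gives (S1) and (S2) with $\lambda'$ in place of $\lambda$. Since $W_2^2\le d_x\mathrm{TV}$ on $\cX$, Proposition \ref{prop:upper} yields
\[
\mathcal E_\beta(e^{\lambda\beta})\le d_xe^{-\beta\rho(\lambda')}
\]
for large $\beta$. The generator is exact if $\lambda'\ge H\vee\Lambda$.

{\it Separate upper bound.} Let $\eta$ be the reciprocal of an integer with $\ell\sqrt{d_y}\,\eta\le\epsilon$, and let $Q\subset\cY$ be a cube of side $\eta$. Rescale $Q$ to the unit cube. Then (S1) and (S2) hold with $r=1$, $k=\infty$ and a constant selection that minimizes $V$ at one point of $Q$. Restriction to $Q$ can only increase $b(\lambda')$. For large $\beta$, Proposition \ref{prop:upper} gives a generator $\G_Q$ on $Q$ that is jointly $e^{\beta(\lambda-\epsilon)}$-Lipschitz and has total variation error at most $e^{-\beta\rho^\sep(\lambda')}$. It is exact if $\lambda'\ge H$. Using these generators on a finite partition of $\cY$ gives a member of $\cG^\sep(e^{\lambda\beta})$ with the same guarantee.

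Letting $\lambda'\uparrow\lambda$ proves the statements about the errors. The statements about exact generators give the first two limits. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:gate}}

Take $H<\lambda'<\lambda$, and let $\eta$ and the exact local generators $\G_Q$ be as above. Put $\eta'=\eta/\{4(d_y+1)\}$, and for $i=0,\ldots,d_y$ define
\[
D_i(\y)=\min_{1\le l\le d_y}\operatorname{dist}(y_l,\ 4i\eta'+\eta\mathbb Z)\,.
\]
Each coordinate is at distance less than $2\eta'$ from at most one of these $d_y+1$ lattices. Hence $\max_iD_i\ge2\eta'$, and the normalized weights $\vartheta_i\propto(D_i-\eta')_+$ are Lipschitz.

Each of the finitely many components of $\{\y\in\cY:D_i(\y)>0\}$ lies in a cube $Q\subset\cY$ of side $\eta$. On that component set $\G_i=\{1\wedge(D_i/\eta')\}\G_Q$, and set $\G_i=\mathbf 0$ where $D_i=0$. The maps $\G_Q$ are bounded and share the same latent dimension, so $\G_i\in\cG(e^{\lambda\beta})$ for large $\beta$. It is exact wherever $\vartheta_i>0$. \hfill$\Box$

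\subsection{Proof of Proposition \ref{prop:basic}}

(i) Choose a minimizer $\s(\yb)$ of $V(\cdot,\yb)$ at each vertex. For two vertices of one cell, $M(\s(\yb),\s(\yb');\yb)\le H+C/r$. If $d_y=1$, join consecutive minimizers by nearly optimal paths. If $d_x=1$, interpolate multilinearly. In the latter case each value lies between two minimizers of its cell, and hence on every path joining them. In both cases $V(\s(\y),\y)\le H+C/r$ on $\cY$, so $(H,d_y)$ is admissible.

(ii) Let $\eta=\sup|V-V'|>0$. Directly from the definition, $|H-H'|\le2\eta$. Put $\lambda=(H\vee\Lambda)+2\eta\ge H'$. A sufficiently accurate Lipschitz selection for $V$, on a sufficiently fine grid, satisfies (S1) and (S2) for $V'$ with $\epsilon=2\eta$ and $k=\infty$. Proposition \ref{prop:upper} and Theorem \ref{thm:main} give $H'\vee\Lambda'\le(H\vee\Lambda)+20\eta$. Exchanging $V$ and $V'$ completes the proof. \hfill$\Box$

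\section{Proofs of Corollaries \ref{cor:hopf} and \ref{cor:sphere}}\label{app:ex}

We use the following observation. If, for each $\y$, the zero set of $V(\cdot,\y)$ is path connected and can be reached from every point along a path on which $V$ does not increase, then $H=0$.

\subsection{Proof of Corollary \ref{cor:hopf}}

We have $|\mathbf h(\x)|_2=|\x|_2^2$ and $|\y|_2\le\sqrt3$. Scaling $\x$ down to the ball $\{|\x|_2^2\le\sqrt3\}$ does not increase $V$. From a point of this ball, lift the segment from $\mathbf h(\x)$ to $\y$. A lift exists because $\mathbf h$ is a circle bundle over $\R^3\setminus\{\mathbf 0\}$, and a segment through the origin lifts by scaling. The lift stays in the ball and ends in the connected set $\mathbf h^{-1}(\y)$. Thus $H=0$.

Suppose that a continuous $\s$ satisfies $V(\s(\y),\y)<1/2$ on $\partial\cY$. Then $|\mathbf h(\s(\y))-\y|_2<1\le|\y|_2$ there. So $\s$ does not vanish on $\partial\cY$, and $\mathbf h\circ\s$ is homotopic in $\R^3\setminus\{\mathbf 0\}$ to the inclusion of $\partial\cY$, which has degree one. But every map from a $2$-sphere to $\R^4\setminus\{\mathbf 0\}$ is null-homotopic, a contradiction. Since $\partial\cY\subset\cY_r^2$, we obtain $2\Lambda_2\ge1/2$.

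Conversely, write $\y=(y_1,y')\in\R\times\mathbb C$. For $y'\ne0$, set
\[
\s_0(\y)=\big(x_1,\ \overline{y'}/(2x_1)\big)\,,\qquad x_1=\sqrt{(|\y|_2+y_1)/2}\,,
\]
so that $\mathbf h(\s_0(\y))=\y$. The map $\s=\{1\wedge(|y'|/\eta)\}\s_0$ extends continuously by zero to $y'=0$. Its potential vanishes for $|y'|\ge\eta$ and is at most $(1+\eta^2)/2$ elsewhere. For odd $r$ and small $\eta$, the tube $\{|y'|<\eta\}$ misses $\cY_r^1$. Hence $\Lambda_1=0$ and $\Lambda_3\le1/4$. Assertion (i) now follows from Theorem \ref{thm:main}.

For (ii), extend $\s_0$ to a measurable selection of $\mathbf h^{-1}$. The map $z\mapsto e^{2\pi\mathrm i\Phi(z)}\s_0(\y)$ is $4$-Lipschitz and generates the uniform law on $\mathbf h^{-1}(\y)$. The posterior concentrates on this set, and its restriction to the ball of radius $2$ is invariant under phase rotation. It therefore converges to the same uniform law in $W_2$. By compactness, the convergence is uniform in $\y$, so $\mathcal E^\sep_\beta(4)\to0$. The lower bound is Proposition \ref{prop:glue}(ii) with $k=2$.

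For (iii), multiply the preceding generator by $T$ and add $\sqrt{1-T^2}\,\W$ to obtain an exact member of $\cG^\sep(5)$. Now let $\G\in\cG(L)$ be exact for $f_T$, and project it onto $\cX$. The potential of the projected output is stochastically bounded by $\ell|\W_T-\X|_2\le\ell\{2(1-T)+\sqrt{2(1-T)}\,|\W|_2\}$. For $T$ close to $1$, it exceeds a fixed $\epsilon$ with probability at most $e^{-c/(1-T)}$. Proposition \ref{prop:glue}(i) with $\lambda=0$ and $k=2$ gives $(L\vee1)^2e^{-c/(1-T)}\ge c$, which proves (iii). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sphere}}

Starting from any $\x$, scale it into the unit ball, rotate it toward $\y$, and move it radially to the unit sphere. None of these operations increases $V$. The zero set is the point $\y/|\y|_2$, or the whole sphere if $\y=\mathbf 0$, in which case no rotation is needed. Thus $H=0$.

For odd $r$ and small $\eta$, the selection $\s(\y)=\y/(|\y|_2\vee\eta)$ has potential zero on $\cY_r^{k-1}$ and at most one on $\cY$. Hence $\Lambda_{k-1}=0$ and $\Lambda_k\le1/k$.

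Suppose that a continuous $\s$ has $V(\s(\y),\y)<1$ on $\cY$. Then it never vanishes. For $\y\in\partial\cY$ and $t\ge0$, we have $V(-t\y/|\y|_2,\y)\ge|t-1|+2t\ge1$. So the linear homotopy between $\s$ and the inclusion of $\partial\cY$ avoids the origin, and $\s/|\s|_2$ has degree one on $\partial\cY$. This contradicts its extension over $\cY$. Therefore $\Lambda_k=1/k$, and the remaining claims follow from Theorem \ref{thm:main}. \hfill$\Box$

\end{document}
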